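# Rebounds of the Error for Variational Inequalities over Mixed Equilibrium and Fixed Point Sets: Sharp Bounds in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz, strongly monotone variational inequality over the common solutions of a mixed equilibrium problem and a demicontractive fixed point problem. Let the dimension be at least three. Take any method, deterministic or randomized, that sees the constraints through evaluations of the mapping and the resolvent and converges in norm on all problems. We construct a problem on which, along suitable sequences of levels $\varepsilon\to0$, its error climbs from $\varepsilon$ back to order $\sqrt\varepsilon$, and climbs from $\varepsilon$ to $2\varepsilon$ at least order $1/\varepsilon$ times. On this problem the method is not quasi-Fejér monotone. An outer approximation method with exactly solved subproblems matches both orders, and it matches both constants when the operator is affine and self-adjoint. In dimension at most two, exact evaluations permit an eventually nonincreasing error.

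## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given $\varphi:H\to\mathbb R$ and a bifunction $\Theta:H\times H\to\mathbb R$ vanishing on the diagonal, the mixed equilibrium problem asks for a point $x$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in H.\tag{MEP}$$

Its solution set is written $\Omega$. Let $T:H\to H$ be $k$-demicontractive, and let $A:H\to H$ be $L$-Lipschitz and $\delta$-strongly monotone. We study the problem of finding $x^*\in F:=\operatorname{Fix}(T)\cap\Omega$ such that

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in F.\tag{VI}$$

When $Ax=x-x_0$, this is the problem of projecting $x_0$ onto $F$.

Strongly convergent algorithms for equilibrium problems were given by Combettes and Hirstoaga [2] and by S. Takahashi and W. Takahashi [3]. The scheme of Ceng et al. [4] never increases the distance to any point of $F$, but it is only shown to converge weakly, and to an unspecified point of $F$. In the line of Yamada [5] and Maingé [6], Yao, Liou and Wu [1] approached (VI) by the iteration

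$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n.\tag{YLW}$$

Here $S_r$ is the resolvent of (MEP), and the parameters satisfy

(i) $0<\gamma\le\alpha_n\le(1-k)/2$;

(ii) $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

Write $e_n=\|x_n-x^*\|$. The convergence proof in [1] rests on its estimate (3.14), which gives

$$e_{n+1}^2\le e_n^2+2M\lambda_n.\tag{1.1}$$

The last term is not summable. The proof therefore has two cases, according to whether $\{e_n\}$ is monotone, and the second case uses a device of Maingé [6]. It is natural to ask whether this loss of monotonicity belongs to the algorithm or to the problem.

**Questions**

1. Is there an algorithm for (VI) whose error is always eventually monotone?
2. If not, is there one for which the last term of (1.1) can be replaced by a summable sequence, possibly depending on the problem?
3. How high, and how often, must the error climb back?

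To make the third question precise, put

$$\Lambda=\limsup_{n\to\infty}\ \sup_{m>n}\frac{e_m^2}{e_n},$$

with $0/0=0$ and $t/0=\infty$ for $t>0$. For $0<\varepsilon<\eta$, let $N(\varepsilon,\eta)$ be the number of *rebounds* from $\varepsilon$ to $\eta$. This is the supremum of the $N$ for which there are indices $n_1<m_1<\dots<n_N<m_N$ with $e_{n_i}\le\varepsilon$ and $e_{m_i}\ge\eta$. For $\kappa>1$, set

$$c(\kappa)=\int_0^1\frac{dt}{\big(\sqrt{\kappa^2-t^2}-\sqrt{1-t^2}\big)^2}.$$

We consider all methods that evaluate $T$ and $S_r$ and converge on every problem (Definition 2.1). If $\dim H\ge3$, we show that each such method has a problem with $Ax^*\neq0$ on which

$$\Lambda\ge\frac{\|Ax^*\|}{L},\qquad \limsup_{\varepsilon\to0}\varepsilon N(\varepsilon,\kappa\varepsilon)\ge c(\kappa)\frac{\|Ax^*\|}{L},\qquad \sum_n(e_{n+1}^2-e_n^2)_+=\infty.$$

The first inequality says that the method loses about half of its correct digits infinitely often.

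An outer approximation method satisfies the reverse of the first inequality with $\delta$ in place of $L$. It also has $N(\varepsilon,\kappa\varepsilon)=O(1/\varepsilon)$, and when $A$ is a gradient it satisfies the reverse of the second inequality with $\delta$ in place of $L$. Questions 1 and 2 have a positive answer exactly when $\dim H\le2$. The iteration (YLW) itself obeys no uniform bound on rebounds, even on the real line.

The property in Question 2 is quasi-Fejér monotonicity with respect to $\{x^*\}$; see Combettes [7]. The property in Question 1 is Fejér\* monotonicity with respect to $\{x^*\}$, recently studied in [8, 9]. Those papers analyze sequences having these properties, while we ask whether any method can produce them. The closest lower bound we know is due to Zhang et al. [10]. They show that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Our bounds concern arbitrary queries, hold in a fixed dimension, and describe the entire run on a single problem.

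Several tools are borrowed. The outer approximation method is classical [11], and for $Ax=x-x_0$ it is a shrinking projection method in the sense of [12]. In that case an upper bound of order $\sqrt{e_n}$ follows at once from the usual Haugazeau-type estimates [13]. Our lower bounds combine a resisting oracle [14] with Gold's idea [15] of waiting for a convergent procedure to commit itself before changing the instance.

## 2. Preliminaries

Fix $A$ as above and $k\in[0,1)$. The mapping $T$ is *$k$-demicontractive* if

$$\langle x-Tx,x-y\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2,\qquad\forall x\in H,\ y\in\operatorname{Fix}(T).$$

It is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. As in [1], the function $\varphi$ is convex and lower semicontinuous, and $\Theta$ satisfies the following:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$;

(H2) each $\Theta(\cdot,y)$ is concave and upper semicontinuous;

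(H3) each $\Theta(x,\cdot)$ is convex.

A *problem* is a triple $(T,\Theta,\varphi)$ with all these properties and with $F\ne\emptyset$. The resolvent $S_rx$ is the point $z$ satisfying

$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle z-x,y-z\rangle\ge0,\qquad\forall y\in H.$$

The convex function $\Theta(x,\cdot)$ is continuous, since it lies below the continuous function $-\Theta(\cdot,x)$. Hence [2] applies: $S_r$ is single-valued and firmly nonexpansive, and $\operatorname{Fix}(S_r)=\Omega$.

More general kernels are allowed in [1], provided that $S_r$ is firmly nonexpansive. Our upper bounds use only the properties just listed. In finite dimension, our examples satisfy all the assumptions made on the data in [1, Theorem 3.2].

**Definition 2.1.** At each step $n\ge0$, a *method* outputs a point $x_n$, makes a query $(v_n,r_n)\in H\times(0,\infty)$, and receives the answer $(Tv_n,S_{r_n}v_n)$. The output and the query are arbitrary functions of the $n$ previous answers and of a random seed. We assume only that, on each problem, they are Borel random variables; for deterministic methods this is no restriction. The method may use complete knowledge of $A$ and $k$. It is *convergent* if, on every problem, $\|x_n-x^*\|\to0$ almost surely.

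For a nonempty closed convex set $D$, let $\operatorname{Sol}(D)$ be the unique $x\in D$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in D$. Let $d_D$ be the distance to $D$.

**Lemma 2.2** (Mosco [16]). *Let $D_n$ and $D$ be nonempty closed convex sets. Suppose that every point of $D$ is a norm limit of points of $D_n$, and that every weak cluster point of a sequence $w_n\in D_n$ lies in $D$. Then $\operatorname{Sol}(D_n)\to\operatorname{Sol}(D)$ in norm.*

*Proof.* Put $w_n=\operatorname{Sol}(D_n)$, and choose $y_n\in D_n$ tending to $\operatorname{Sol}(D)$. Then $\delta\|w_n-y_n\|^2\le\langle Ay_n,y_n-w_n\rangle$. Thus $\{w_n\}$ is bounded. Its weak cluster points lie in $D$, so the right side has nonpositive upper limit. ∎

The lemma covers decreasing sequences with nonempty intersection, and compact sets converging in the Hausdorff metric.

Write $S=S_1$. The answer at $v$ determines the closed convex set

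$$Q(v)=\Big\{y:\ \langle v-Tv,v-y\rangle\ge\tfrac{1-k}2\|v-Tv\|^2,\ \ \langle v-Sv,v-y\rangle\ge\|v-Sv\|^2\Big\}\supset F.$$

**Lemma 2.3.** *If $v_n\to y$ and $y\in Q(v_n)$ for all $n$, then $y\in F$.*

*Proof.* The Cauchy–Schwarz inequality gives $v_n-Tv_n\to0$ and $v_n-Sv_n\to0$. Now use the demiclosedness of $T$ and the continuity of $S$. ∎

**Lemma 2.4.** *For every finitely supported sequence $(w_i)_{i\in\mathbb Z}$ in $H$ and every $J\ge1$,*

$$\sum_i\Big\|\sum_{d=1}^J\frac{w_{i+d}-w_{i-d}}d\Big\|^2\le16\sum_i\|w_i\|^2.$$

*Proof.* Combine Parseval's identity with the classical bound $|\sum_{d=1}^Jd^{-1}\sin dt|\le2$ [17]. ∎

The hard problems will be built by repeatedly changing a convex function near its zero set. Let $\mathcal G$ be the set of continuous convex functions $g:H\to[0,\infty)$ with $g(0)=0$, and write $Z(g)=g^{-1}(0)$.

Suppose that $g\in\mathcal G$, that $D=Z(g)$ is compact, and that $g=c\,d_D^2$ on $U=\{d_D<\eta\}$, where $\eta>0$ and $0<c\le1/\eta$. We then call

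$$[g,\eta]=\{h\in\mathcal G:\ h=g\text{ outside }U\}$$

a *cell with core $D$*. Every $h$ in this cell equals $c\eta^2$ on the boundary of the bounded set $U$. By convexity,

$$\sup_H|h-g|\le\eta,\qquad Z(h)\subset U.\tag{2.1}$$

A cell $[g',\eta']$, with corresponding set $U'$, *refines* $[g,\eta]$ if $g'\in[g,\eta]$, $U'\subset U$ and $\eta'\le\eta/2$. It is then a subset of $[g,\eta]$.

**Lemma 2.5.**

(i) *Let $[g,\eta]$ have core $D$, and let $D'$ be a compact convex set with $0\in D'\subset\{d_D\le\eta/8\}$. There is a $g'$ such that, for all small $\eta'>0$, $[g',\eta']$ is a cell with core $D'$ refining $[g,\eta]$.*

(ii) *Let $[g_j,\eta_j]$ be successively refining cells whose cores $D_j$ converge to a compact set $D$ in the Hausdorff metric. Then some $h$ with $Z(h)=D$ belongs to all these cells.*

*Proof.* (i) Let $\psi(t)=(\eta t-\eta^2/4)_+$ for $t\le\eta/2$, and $\psi(t)=t^2$ for $t\ge\eta/2$. This function is convex and nondecreasing, and it vanishes on $[0,\eta/4]$. Choose $c'>0$ with $c'd_{D'}^2\le c\eta^2/4$ on $U$. Define

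$$g'=\max\{c\,\psi(d_D),\,c'd_{D'}^2\}\ \text{ on }U,\qquad g'=g\ \text{ outside }U.$$

Then $g'$ is continuous and convex on $U$, and it equals $g$ on the open set $\{d_D>\eta/2\}$. It is thus continuous and locally convex on $H$, hence convex. Its zero set is $D'$, and $g'=c'd_{D'}^2$ on $\{d_{D'}<\eta/8\}$. Any $\eta'\le\min\{\eta/8,1/c'\}$ works.

(ii) By (2.1), the $g_j$ converge uniformly to a function $h$ lying in every cell. Since $Z(h)\subset\{d_{D_j}<\eta_j\}$ for all $j$, we have $Z(h)\subset D$. Since $h\le\eta_j$ on $D_j$, continuity gives $h=0$ on $D$. ∎

## 3. Main Results

We begin with the method that the lower bounds will match.

**Algorithm 3.1.** Put $C_0=H$, and for $n\ge0$ let

$$x_n=\operatorname{Sol}(C_n),\qquad C_{n+1}=C_n\cap Q(x_n).$$

**Theorem 3.2.** *Algorithm 3.1 is convergent. On every problem, and for every $\kappa>1$, it has the following properties, where $R=\|Ax^*\|$.*

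(i) *For $m\ge n$ we have $\delta e_m^2\le(R+Le_m)e_n$. In particular, $\Lambda\le R/\delta$.*

(ii) *There is a $J$, depending only on $\kappa$ and $L/\delta$, such that*

$$N(\varepsilon,\kappa\varepsilon)\le J\Big(\frac{3R}{L\varepsilon}+\frac L\delta\Big),\qquad\forall\varepsilon>0.$$

(iii) *If $A$ is a gradient, then $\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon,\kappa\varepsilon)\le c(\kappa)R/\delta$.*

*Proof.* By Lemma 2.2, $x_n$ converges to $\operatorname{Sol}(\bigcap C_n)$. This point lies in $F$ by Lemma 2.3. Since $F\subset\bigcap C_n$, it equals $x^*$.

Translate so that $x^*=0$, and put $a=A0$. The sets $C_n$ decrease and contain $0$, so

$$\langle Ax_n,x_m-x_n\rangle\ge0\quad(m\ge n),\qquad\langle Ax_n,-x_n\rangle\ge0.\tag{3.1}$$

(i) By (3.1) and strong monotonicity, for $m\ge n$,

$$\delta e_m^2\le-\langle a,x_m\rangle\le-\langle a,x_n\rangle+\langle Ax_n-a,x_m-x_n\rangle\le Re_n+Le_ne_m.\tag{3.2}$$

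The last step uses $\langle Ax_n-a,x_n\rangle\ge0$.

(ii) Let $q_1,w_1,\dots,q_N,w_N$ be iterates, in order of appearance, with $\|q_i\|\le\varepsilon$ and $\|w_i\|\ge\kappa\varepsilon$. Put $q_i=w_i=0$ for all other integers $i$. Set $W=\sum\|w_i\|^2$ and $\delta'=\delta(1-1/\kappa)^2$.

Let $i,d\ge1$. By (3.1), $\langle Aq_i,w_{i+d}-q_i\rangle\ge0$. If $i>d$, then (3.1) and strong monotonicity give

$$\langle Aq_i,q_i-w_{i-d}\rangle\ge\delta\|q_i-w_{i-d}\|^2\ge\delta'\|w_{i-d}\|^2.$$

If $i\le d$, the left side equals $\langle Aq_i,q_i\rangle$, which is at least $-R\varepsilon$.

We add these inequalities with weights $1/d$, as in the study of triangular truncation [18]. This yields

$$\delta'W\sum_{d=1}^J\frac1d-JR\varepsilon\le\sum_{i\ge1}\Big\langle Aq_i,\sum_{d=1}^J\frac{w_{i+d}-w_{i-d}}d\Big\rangle.\tag{3.3}$$

Split $Aq_i$ as $(Aq_i-a)+a$. Since $\|Aq_i-a\|\le L\|w_i\|$, Lemma 2.4 bounds the contribution of the first part by $4LW$. The contribution of $a$ telescopes to

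$$\sum_{d=1}^J\frac1d\sum_{j=1}^dh_j,\qquad h_j=-\langle a,w_j\rangle.$$

By (3.2), $\delta\|w_j\|^2\le h_j\le R\varepsilon+L\varepsilon\|w_j\|$. Hence $h_j\le2R\varepsilon+L^2\varepsilon^2/\delta$.

Choose $J$ with $\delta'\sum_{d\le J}1/d\ge5L$. Then (3.3) gives $LW\le J(3R\varepsilon+L^2\varepsilon^2/\delta)$. Since $W\ge N\varepsilon^2$, part (ii) follows.

(iii) If $R=0$, use (ii). Otherwise let $A=\nabla f$, and put

$$\tau(x)=\frac{f(0)-f(x)}R,\qquad t(x)=-\frac{\langle a,x\rangle}R.$$

Then $0\le t(x)-\tau(x)\le L\|x\|^2/(2R)$. By (3.1) and strong convexity,

$$\tau(x_n)-\tau(x_m)\ge\frac\delta{2R}\|x_m-x_n\|^2\qquad(m\ge n).\tag{3.4}$$

Thus $\tau(x_n)$ decreases to $0$, and $\tau$ takes values in $[0,\varepsilon]$ along $q_1,w_1,\dots,q_N,w_N$.

Divide $[0,\varepsilon]$ into $l$ equal closed intervals, where $l$ is so large that all the numbers

$$s_j=\sqrt{\kappa^2-(j/l)^2}-\sqrt{1-((j-1)/l)^2},\qquad1\le j\le l,$$

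are positive. Among the $2N-1$ consecutive pairs, all but at most $l$ have both values of $\tau$ in a common interval. Let $\{q,w\}$ be such a pair in the $j$th interval, with $\|q\|\le\varepsilon$. We claim that

$$\|q-w\|\ge(s_j-O(\varepsilon))\,\varepsilon.$$

This is clear if $\|w\|\ge(\kappa+1)\varepsilon$. Otherwise $0\le t(w)\le j\varepsilon/l+O(\varepsilon^2)$ and $t(q)\ge(j-1)\varepsilon/l$. The claim then follows by comparing the norms of the components of $w$ and $q$ orthogonal to $a$.

By (3.4) and the claim,

$$2N-1\le l+\sum_{j=1}^l\frac{2R}{\delta\,\varepsilon\,l\,(s_j-O(\varepsilon))^2}.$$

Multiply by $\varepsilon/2$, let $\varepsilon\to0$, and then let $l\to\infty$. ∎

The next theorem is our principal result.

**Theorem 3.3.** *Let $\dim H\ge3$, and let $p\in H$ satisfy $R:=\|Ap\|>0$. Choose a unit vector $u\perp Ap$ and a number $\mu>0$ such that*

$$\langle A(x+tu)-Ax,u\rangle\le\mu t,\qquad\forall x\in H,\ t>0.\tag{3.5}$$

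*The choice $\mu=L$ is always possible. For every convergent method there is a problem with $T=I$, $\Theta=0$ and $F=\{p\}$ on which, almost surely,*

(i) $\Lambda\ge R/\mu$;

(ii) $\limsup_{\varepsilon\to0}\varepsilon N(\varepsilon,\kappa\varepsilon)\ge c(\kappa)R/\mu$ *for every $\kappa>1$*;

(iii) $\sum_n(e_{n+1}^s-e_n^s)_+=\infty$ *for every $s>0$.*

*Proof.* Translate so that $p=0$. Put $\nu=A0/R$, and choose a unit vector $b$ orthogonal to $u$ and $\nu$. Identify $g\in\mathcal G$ with the problem $(I,0,g)$. For this problem, $F=Z(g)$ and $S_r=\operatorname{prox}_{rg}$.

Write $q\prec q'$ if $\langle Aq,q'-q\rangle>0$. A *chain* is a finite sequence $q_1,\dots,q_l$ in $\operatorname{span}\{u,\nu\}$ such that $q_i\prec q_j$ for $i<j$, and $q_i\prec0$ for all $i$. We first show that the method can be forced to follow chains. We then construct chains along which the norm oscillates.

**Step 1. Forcing one visit.** Fix a chain and a tolerance $\tau>0$. By monotonicity, $R\langle\nu,q_i\rangle\le\langle Aq_i,q_i\rangle<0$. For $\omega\in\mathbb R$, put

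$$q_i(\omega)=q_i+\omega\langle\nu,q_i\rangle b,\qquad D_i(\omega)=\operatorname{conv}\{q_i(\omega),\dots,q_l(\omega),0\}.$$

A nonzero point $x\in D_i(\omega)$ satisfies $\langle\nu,x\rangle<0$ and $\langle b,x\rangle=\omega\langle\nu,x\rangle$. Therefore

$$\text{the sets }D_i(\omega)\setminus\{0\},\ \omega\in\mathbb R,\text{ are pairwise disjoint.}\tag{3.6}$$

The chain inequalities are strict. So there is $\bar\omega>0$ such that, for $|\omega|<\bar\omega$ and all $i$,

$$\operatorname{Sol}(D_i(\omega))=q_i(\omega),\qquad\|q_i(\omega)-q_i\|<\tau/2.\tag{3.7}$$

*Claim. Let a cell have core $D_i(\omega)$ with $|\omega|<\bar\omega$, and let $\beta>0$. There exist an arbitrarily large $n$ and a refining cell, with core $D_i(\omega')$ and $|\omega'|<\bar\omega$, such that on every problem in that cell*

$$\mathbb P(\|x_n-q_i\|<\tau)\ge1-\beta.$$

Starting from the given cell, we construct refining cells $[g_n,\eta_n]$ with cores $D_i(\omega_n)$, and decreasing events $E_n$. They will have the following property: for each seed in $E_n$, all problems in $[g_n,\eta_n]$ produce the same first $n$ answers. Let $E_0$ be the sure event.

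Suppose that stage $n$ is complete, and let $(v,r)$ be the next query made on the problem $g_n$. On $E_n$, this is the next query on every problem in the cell. By (3.6), the event $v\in D_i(\omega)\setminus\{0\}$ has positive probability for at most countably many $\omega$.

Choose $\omega_{n+1}$ outside this countable set, and so close to $\omega_n$ that Lemma 2.5(i) applies to $D=D_i(\omega_{n+1})$. Require also that $|\omega_{n+1}-\omega_n|\le2^{-n-2}(\bar\omega-|\omega_0|)$. Let $g_{n+1}$ be the function supplied by the lemma, and put $y=\operatorname{prox}_{rg_{n+1}}v$.

The function $g_{n+1}$ has zero derivative at each point of $D$. So $y\in D$ implies $v=y\in D$. Almost surely, then, either $v=0$ or $d_D(y)>0$. Choose $\eta_{n+1}$ small enough for Lemma 2.5(i), and so small that

$$\mathbb P\big(v\ne0,\ d_D(y)\le\eta_{n+1}\big)\le2^{-n-2}\beta.$$

Remove this event from $E_n$ to obtain $E_{n+1}$.

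Consider a seed in $E_{n+1}$ and a function $h\in[g_{n+1},\eta_{n+1}]$. If $v=0$, then $\operatorname{prox}_{rh}v=0$. Otherwise $h=g_{n+1}$ near $y$. Thus $y$ is a local, and hence the global, minimizer of $rh+\frac12\|\cdot-v\|^2$. In both cases the answer is independent of $h$. This completes the induction, and $\mathbb P(E_n)\ge1-\beta/2$ for all $n$.

The $\omega_n$ converge to some $\omega_\infty\in(-\bar\omega,\bar\omega)$. By Lemma 2.5(ii), some $h$ with $Z(h)=D_i(\omega_\infty)$ lies in all the cells. On this problem the method converges almost surely to $q_i(\omega_\infty)$. By (3.7), for all large $n$ its output satisfies $\|x_n-q_i\|<\tau$ with probability at least $1-\beta/2$. On $E_n$, the output $x_n$ is the same for all problems in $[g_n,\eta_n]$. This proves the claim.

**Step 2. Forcing infinitely many chains.** A *pattern* is an open subset of the disjoint union $\bigsqcup_lH^l$ that contains chains lying in arbitrarily small balls about $0$. Let $\mathcal O_1,\mathcal O_2,\dots$ be patterns. We construct $g\in\mathcal G$ with $Z(g)=\{0\}$ on which, almost surely, for all large $j$,

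$$(x_{n_1},\dots,x_{n_l})\in\mathcal O_j\quad\text{for some }l\text{ and some }j<n_1<\dots<n_l.\tag{3.8}$$

Start with the cell $[\|\cdot\|^2,1]$. At stage $j$, let $\eta$ be the parameter of the current cell. Choose a chain in $\mathcal O_j$ within distance $\min\{\eta/8,1/j\}$ of $0$. Choose $\tau<1/j$ so that moving its points by less than $\tau$ keeps it in $\mathcal O_j$.

Every core contains $0$, so Lemma 2.5(i) gives a refinement with core $D_1(0)$. Apply the claim with $i=1$. Since $D_2(\omega')\subset D_1(\omega')$, we may refine to core $D_2(\omega')$ and apply the claim with $i=2$. Continue to the end of the chain, always choosing increasing indices larger than $j$. Then pass to stage $j+1$.

Use $\beta=2^{-m}$ in the $m$th application of the claim overall. The cores converge to $\{0\}$, so Lemma 2.5(ii) provides $g$ in all the cells with $Z(g)=\{0\}$. The Borel–Cantelli lemma gives (3.8).

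**Step 3. Constructing chains.** Write $z(\xi,t)=\xi u-t\nu$, and call $t$ the *depth* of this point. Near $0$ we have $\langle Aq,\nu\rangle=R+O(\|q\|)>0$. There the function

$$\chi(q)=\frac{\langle Aq,u\rangle}{\langle Aq,\nu\rangle}$$

is Lipschitz, and $\chi(0)=0$. For $q=z(\xi,t)$ near $0$,

$$q\prec z(\xi',t')\iff t'<t+\chi(q)(\xi'-\xi).\tag{3.9}$$

Suppose that $q=z(\xi,t)$ and $w=z(\xi+\sigma,t')$ have norm $O(\varepsilon)$, where $\sigma>0$ and $|t-t'|=O(\varepsilon\sigma)$. By (3.5), $\langle Aw-Aq,u\rangle\le\mu\sigma+L|t-t'|$. Also $\langle Aq,u\rangle=O(\varepsilon)$ and $\langle Aw-Aq,\nu\rangle=O(\sigma)$. Hence

$$\chi(w)-\chi(q)\le\big(\mu/R+O(\varepsilon)\big)\sigma.\tag{3.10}$$

Fix $\theta>1$.

*(a) One high rebound.* For small $\sigma>0$, put

$$t=\theta\mu\sigma^2/R,\qquad q=z(0,\theta t),\qquad w=z(\sigma,t).$$

By (3.9), $q\prec0$. Since $\chi(q)=O(t)$, also $q\prec w$. Applying (3.10) to $0$ and $w$ gives $\sigma\chi(w)<t$, that is, $w\prec0$. So $(q,w)$ is a chain, and

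$$\|w\|^2>\frac R{\theta^2\mu}\|q\|>0.\tag{3.11}$$

*(b) A zigzag.* Fix $0<t_-<t_+$. Let $0\le\xi_-<\xi_+$; these two numbers may depend on $\varepsilon$ but must stay bounded. Put

$$\sigma=(\xi_+-\xi_-)\varepsilon,\qquad\Delta=\theta\mu\sigma^2/R,\qquad t_i=t_+\varepsilon-(i-1)\Delta.$$

Let $N$ be the last index with $t_N\ge t_-\varepsilon$. Then

$$N\varepsilon>\frac R{\theta\mu}\cdot\frac{t_+-t_-}{(\xi_+-\xi_-)^2}.\tag{3.12}$$

For $1\le i\le N$, define

$$q_i=z(\xi_-\varepsilon,\,t_i),\qquad w_i=z\Big(\xi_+\varepsilon,\ t_i+\sigma\chi(q_i)-\frac{(\theta-1)\mu\sigma^2}{2R}\Big).$$

The depths of $q_i$ and $w_i$ differ by $O(\varepsilon\sigma)$. We check that $q_1,w_1,\dots,q_N,w_N$ is a chain when $\varepsilon$ is small.

By (3.9), $q_i\prec w_i$. The relation $w_i\prec q_{i+1}$ is equivalent to

$$\sigma\big(\chi(w_i)-\chi(q_i)\big)<\frac{(\theta+1)\mu\sigma^2}{2R},$$

which holds by (3.10). The depths of the $q_i$ decrease strictly. So do those of the $w_i$, whose successive decrements are $\Delta(1+O(\sigma))$. By (3.9), each point therefore precedes all later points on both lines $\xi=\xi_\pm\varepsilon$.

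Finally, for points of norm $O(\varepsilon)$ the last term of (3.9) is $O(\varepsilon^2)$. Hence every point of the zigzag precedes $0$. For the same reason, zigzags over finitely many fixed disjoint intervals $[t_-,t_+]$, taken in order of decreasing depth, concatenate to a chain.

**Step 4. Choosing the patterns.** We use three families. Each set below is open, because it is a union of sets defined by strict inequalities.

First, for $\theta>1$, the pairs $(q,w)$ satisfying (3.11) form a pattern by (a).

Second, for $\theta,\kappa>1$, consider the sequences $(q_1,w_1,\dots,q_N,w_N)$ such that, for some $\varepsilon>0$,

$$\|q_i\|<\varepsilon,\quad\|w_i\|>\kappa\varepsilon\quad(1\le i\le N),\qquad N\varepsilon>\frac{c(\kappa)R}{\theta^2\mu}.\tag{3.13}$$

Approximating the integral $c(\kappa)$ from below, choose finitely many disjoint intervals $[t_-,t_+]\subset(0,1)$ and, for each of them, numbers

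$$0\le\xi_-<\sqrt{1-t_+^2},\qquad\xi_+>\sqrt{\kappa^2-t_-^2},$$

such that $\sum(t_+-t_-)/(\xi_+-\xi_-)^2>c(\kappa)/\theta$. By (3.12), the concatenated zigzags satisfy (3.13) for all small $\varepsilon$. So these sequences form a pattern.

Third, for an integer $s\ge1$, consider the sequences with

$$\sum_i\big(\|w_i\|^s-\|q_i\|^s\big)>1.\tag{3.14}$$

In (b), take $\theta=2$, $[t_-,t_+]=[1,2]$, $\xi_-=1$ and $\xi_+=1+\varepsilon^s$, so that $\sigma=\varepsilon^{s+1}$. For small $\varepsilon$, all the points have norm in $[\varepsilon,3\varepsilon]$, and

$$\|w_i\|^2-\|q_i\|^2\ge2\varepsilon\sigma-O(\varepsilon^2\sigma)\ge\varepsilon\sigma.$$

Each term of (3.14) is thus at least $\varepsilon^{s-1}\sigma/6$. There are more than $R\varepsilon/(2\mu\sigma^2)$ terms, so the sum exceeds $R/(12\mu\varepsilon)$. These sequences therefore form a pattern as well.

List all these patterns for rational $\theta,\kappa>1$ and integers $s\ge1$, each infinitely often, and apply Step 2.

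Then (3.8) and (3.11) give (i).

Since $x_n\to0$, the levels $\varepsilon$ arising from (3.8) and (3.13) tend to $0$. This gives (ii) for rational $\kappa$. The general case follows because $N(\varepsilon,\kappa\varepsilon)$ is nonincreasing in $\kappa$ and $c$ is continuous.

By (3.14), every tail of the series in (iii) exceeds $1$ when $s$ is an integer. If $0<s'<s$, the map $t\mapsto t^{s/s'}$ is increasing and Lipschitz on $[0,1]$. So divergence for $s$ implies divergence for $s'$. ∎

**Remark 3.4.** Part (i) also restricts other Lyapunov quantities. Suppose that, on the problem just constructed, a nonincreasing sequence $V_n$ satisfies $c_1e_n^{\beta}\le V_n\le c_2e_n^{\alpha}$ with positive constants and exponents. Then (i) forces $\beta\ge2\alpha$. In particular, monotonicity cannot be restored by changing to an equivalent norm.

**Corollary 3.5.** *Let $\dim H\ge3$ and $Ax=Bx+a_0$, where $B$ is bounded and linear and $\delta=\inf_{\|u\|=1}\langle Bu,u\rangle>0$. No convergent method satisfies $\Lambda\le C\|Ax^*\|$ on all problems with a constant $C<1/\delta$. If $B$ is self-adjoint, the constant $c(\kappa)/\delta$ of Theorem 3.2(iii) is likewise optimal among all convergent methods.*

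*Proof.* Choose a unit vector $u$ with $\mu=\langle Bu,u\rangle$ close to $\delta$. Since $A$ is onto, there is a $p$ with $0\ne Ap\perp u$. Apply Theorem 3.3. ∎

**Corollary 3.6.** *In Theorem 3.3, the problem with $F=\{p\}$ may instead be taken from either class below, and the method need only converge on that class:*

(i) *$\Theta=0$, $\varphi=0$, and $T$ is a proximal mapping;*

(ii) *if $\dim H\ge4$: $T$ is the metric projection onto a closed convex set, and $\Omega$ is a fixed hyperplane known to the method.*

*Proof.* For (i), associate with $g$ the problem $(\operatorname{prox}_g,0,0)$ and repeat the proof.

For (ii), take $p=0$ and write $H=E\times\mathbb R$ with $u,\nu,b\in E$. Form the cells in $E$. Associate with $g$ the problem $T=P_{\operatorname{epi}g}$, $\Theta=0$, $\varphi(x,t)=t^2$. Then $F=Z(g)\times\{0\}$, and $S_r$ does not depend on $g$. Moreover,

$$T(v,t)=\big(y,\max\{t,g(y)\}\big),\qquad y=\operatorname*{argmin}_{w\in E}\big(\|w-v\|^2+(g(w)-t)_+^2\big).$$

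Step 1 used three facts about the answer, and they remain true. If $v=0$, the answer is independent of $g$. If $g$ has zero derivative at $y$, then $y=v$. Any function in $\mathcal G$ that agrees with $g$ near $y$ gives the same answer. The rest of the proof is unchanged. ∎

We next show that the assumption on the dimension cannot be removed. The method below uses exact equality tests and is not meant to be practical.

**Theorem 3.7.** *If $\dim H\le2$, there is a deterministic convergent method whose error is eventually nonincreasing on every problem.*

*Proof.* We use an elementary observation. If $I\subset I'$ are nonempty closed intervals of a line, then

$$\operatorname{Sol}(I)\text{ is the point of }I\text{ nearest to }\operatorname{Sol}(I').\tag{3.15}$$

Indeed, the component of $A$ along the line is strictly increasing. In dimension one, (3.15) shows that Algorithm 3.1 has nonincreasing error.

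Let $\dim H=2$. Query a dense sequence $\{v_n\}$, and put $C_n=\bigcap_{i<n}Q(v_i)$ and $u_n=\operatorname{Sol}(C_n)$. Lemmas 2.3 and 2.2 give $\bigcap C_n=F$ and $u_n\to x^*$.

Let $\rho_n$ be the least positive integer with $\rho_n\ge\max_{i\le n}\|u_i\|$, and put $B_n=\{y\in C_n:\|y\|\le\rho_n\}$. Eventually $\rho_n$ is constant. From then on, the $B_n$ decrease to a compact convex set $F'\subset F$ with $\operatorname{Sol}(F')=x^*$.

For a compact convex set $B$, define

$$G(B)=\{x:\ \|x-y\|>\|\operatorname{Sol}(I)-y\|\text{ for all closed segments }I\subset B\text{ and all }y\in I\},$$

where points count as segments. This set grows as $B$ shrinks, and $G(B_n)$ contains every point of norm greater than $3\rho_n$.

The method starts with the following rule. At $n=0$, and whenever $\rho_n$ increases, it outputs a point of norm greater than $3\rho_n$. At any other step, let $j-1$ be the number of *moves* made so far. If there is a point $x$ with

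$$x\in G(B_n),\qquad\|x-u_n\|\le1/j,\qquad\|x-y\|\le\|x_{n-1}-y\|\quad\forall y\in B_n,\tag{3.16}$$

the method makes a move by outputting such a point. Otherwise it outputs $x_{n-1}$. Under this rule $x_n\in G(B_n)$ for all $n$, and the error is nonincreasing once $\rho_n$ is constant.

The rule is abandoned if three affinely independent points $v_i$ are found with $Tv_i=v_i=Sv_i$. This happens exactly when $F$ has interior points.

*Case 1. $F$ has empty interior.* Then $F'$ is a segment. It suffices to show that there are infinitely many moves, since (3.16) then gives $x_n\to x^*$.

Suppose that the $j$th move never occurs, so that eventually $x_n=\bar x$. Since $\bar x\in G(B_n)$, we have $\|\bar x-y\|>\|x^*-y\|$ on $F'$. Displace $x^*$ perpendicularly to a line containing $F'$, by a positive distance less than $1/j$, to a point $x$. If the displacement is small, then $\|x-y\|<\|\bar x-y\|$ on $F'$.

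For a segment $I\subset F'$ and $y\in I$, (3.15) gives

$$\|\operatorname{Sol}(I)-y\|\le\|x^*-y\|<\|x-y\|.$$

Thus $x\in G(F')$. Both families of strict inequalities persist with $B_n$ in place of $F'$ for large $n$. Otherwise, violating points and segments would have a convergent subsequence, and Lemma 2.2 would produce a violation in $F'$. So $x$ satisfies (3.16) for large $n$, a contradiction.

*Case 2. $F$ has interior points.* After the first rule is abandoned, let $D_n$ be the convex hull of the points $v_i\in F$ with $i<n$. The union of these sets is dense in $F$. Put

$$d_n=\sup\{\|\operatorname{Sol}(D)-u_n\|:\ D\text{ closed and convex},\ D_n\subset D\subset C_n\}.$$

Then $\|x^*-u_n\|\le d_n$, and $d_n\to0$ by Lemma 2.2. The method now outputs $u_n$ if $\|x_{n-1}-u_n\|\ge2d_n$, and $x_{n-1}$ otherwise. The error does not increase under this rule, and $e_n\le3d_n\to0$. ∎

Theorems 3.3 and 3.7 together answer Questions 1 and 2.

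**Corollary 3.8.** *For every Lipschitz, strongly monotone $A$, the following are equivalent:*

(i) *$\dim H\le2$;*

(ii) *some convergent method has an eventually nonincreasing error on every problem;*

(iii) *some convergent method satisfies $e_{n+1}^2\le e_n^2+\epsilon_n$ on every problem, where the summable sequence $\epsilon_n\ge0$ may depend on the problem and on the seed.*

Finally, nothing like Theorem 3.2 holds for (YLW).

**Example 3.9.** Let $H=\mathbb R$, $Ax=x-1$, $\Theta=0$, $\varphi=0$, $k=0$, $\alpha_n=1/2$ and $x_0=0$. Let $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Take any numbers $0<\varepsilon_j<\eta_j\le1/2$ with $\eta_j\to0$, and any positive integers $M_j$. Then there is a continuous quasi-nonexpansive $T$ with $\operatorname{Fix}(T)=\{0\}$ for which (YLW) has $N(\varepsilon_j,\eta_j)\ge M_j$ for all $j$.

*Proof.* With $U=(I+T)/2$, the iteration reads $y_n=x_n+\lambda_n(1-x_n)$ and $x_{n+1}=U(y_n)$. We choose the orbit first. At every step take $x_{n+1}\in(0,y_n)$, avoiding the finitely many values for which $y_{n+1}$ would repeat an earlier $y_i$.

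A round of type $j$ begins with one step to a point $x_{n+1}<\varepsilon_j$. It continues with steps satisfying $x_{n+1}>x_n+\lambda_n/3$ for as long as $x_n<\eta_j$. Such steps are possible because $\eta_j\le1/2$, and the round ends because $\sum\lambda_n=\infty$.

Perform $M_j$ rounds of type $j$, for $j=1,2,\dots$ in turn. Within these rounds $x_{n+1}\le\eta_j+\lambda_n$. Hence the distinct positive numbers $y_n$ tend to $0$.

Set $U(y_n)=x_{n+1}$, and interpolate linearly between neighboring points of $\{y_n\}$. Let $U$ be constant to the right of $\max y_n$ and zero on $(-\infty,0]$. Then $U$ is continuous, and $0<U(y)<y$ for $y>0$. The mapping $T=2U-I$ has the required properties. ∎
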